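\documentclass[a4paper,10pt]{article}
\usepackage{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\law}{\mathcal{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Necessary and sufficient conditions for the exponential limit of renormalized matrix products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Emme and Hubert proved that $\Pi_n(t)=(I+\frac tnA_0)\cdots(I+\frac tnA_{n-1})$ tends to $\exp(tA)$ when the matrices $A_k$ have Ces\`aro mean $A$ and the means of their norms are bounded. We replace the hypothesis on the norms by one that is necessary and sufficient for locally uniform convergence in $t\in\C$: a variation taken over blocks of factors must grow subquadratically in $|t|$. The exponent is optimal. For a stationary ergodic sequence of matrices, with no integrability assumption, we deduce that almost surely $\Pi_n$ either converges to an exponential or is unbounded on every circle centred at $0$. For independent matrices whose means converge almost surely to $A$, we show that the locally uniform limit $\exp(tA)$ holds almost surely exactly when it holds for their truncated expectations.
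\end{abstract}

\section{Introduction}

A product of $n$ matrices, each at distance about $1/n$ from the identity, can converge as a matrix, and one expects its limit to be governed by the mean of the increments. In this note we determine when this happens.

Let $\B$ be a complex Banach algebra with a unit $I$ of norm one, for instance $\mathcal M_d(\C)$ with the Euclidean operator norm. For a sequence $(A_n)_{n\in\N}$ in $\B$ and an interval of integers $J=[i,j)$, put
$$
S_J=A_i+\dots+A_{j-1},\qquad P_J(z)=(I+zA_i)\cdots(I+zA_{j-1}).
$$
We write $S_n$ and $P_n$ when $J=[0,n)$, and $\Pi_n(t)=P_n(t/n)$. The coefficient of $z^k$ in $P_n(z)$ is the iterated sum $S_n^{(k)}=\sum_{i_1<\dots<i_k<n}A_{i_1}\cdots A_{i_k}$. We say that the sequence \emph{satisfies $\law(A)$} if
$$
\lim_{n\to\infty}\Pi_n(t)=\exp(tA)\quad\text{uniformly on compact subsets of }\C .
$$
Emme and Hubert \cite{EH} showed that a sequence of matrices satisfies $\law(A)$ as soon as $S_n/n\to A$ and
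\begin{equation}\label{e.norms}
\alpha:=\sup_{n\ge1}\frac1n\sum_{k<n}\|A_k\|<\infty .
\end{equation}
They state the limit for each $t$, and their proof gives the local uniformity.

Later work gave concentration inequalities for independent factors under boundedness or moment assumptions \cite{HW,KMS,HNTW}. Anshelevich and Nguyen \cite{AN}, who also group factors into blocks, let the means of the norms grow slowly when the factors are randomly permuted. Kifer \cite{Ki} obtained the limits of iterated tensor sums under \eqref{e.norms}. Komagorov \cite{Ko} treated products of exponentials of bounded operators on any Banach space, again under \eqref{e.norms}, and gave examples showing that this hypothesis cannot simply be deleted, even for independent centred matrices. Rough path theory \cite{Ly,FZ} provides other sufficient conditions, in terms of $p$-variation. We do not know of an earlier necessary and sufficient condition.

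Our substitute for \eqref{e.norms} measures blocks of factors instead of single factors. For $R>0$ define
$$
V(R)=\sup_{\delta>0}\ \limsup_{n\to\infty}\ \min_{\mathcal P}\ \sum_{J\in\mathcal P}\ \max_{|t|=R}\|P_J(t/n)-I\|\in[0,\infty],
$$
where $\mathcal P$ runs over the partitions of $[0,n)$ into intervals of length at most $\delta n$.

\begin{theorem}\label{t.general}
For any sequence $(A_n)_{n\in\N}$ in $\B$ and any $A\in\B$, the following are equivalent.
\begin{itemize}
\item[(i)] The sequence satisfies $\law(A)$.
\item[(ii)] $S_n/n\to A$ and $\liminf_{R\to\infty}V(R)/R^2=0$.
\item[(iii)] $S_n/n\to A$ and $V(R)=R\|A\|$ for every $R>0$.
\end{itemize}
\end{theorem}

Under \eqref{e.norms}, the partition into singletons gives $V(R)\le\alpha R$, so the theorem of Emme and Hubert is a special case. In Section \ref{s.opt} we show that a bound $V(R)\le cR^2$ does not suffice, however small $c>0$ is. We also find all locally uniform limits of $\Pi_n$ for matrices.

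\begin{remark}
The exponent $2$ can be explained informally as follows. Terms of degree at least two in $t$ are magnified by at least $R^2$ on a large circle of radius $R$. If they are not visible there, then each block acts on bounded $t$ as its sum $S_J$ does, and these sums satisfy a bound like \eqref{e.norms}. For real numbers with Ces\`aro mean $A$, taking logarithms gives the classical form of the criterion: $\law(A)$ holds if and only if $\sum_{k<n}A_k^2=o(n^2)$.
\end{remark}

For random sequences we obtain simpler criteria. In the independent case, the size of the fluctuations plays no role once the means converge.

\begin{theorem}\label{t.indep}
Let $(A_n)_{n\in\N}$ be independent random $d\times d$ complex matrices, let $A$ be a fixed matrix, and put
$$
D_n=A+\E\big[(A_n-A)\mathbf 1_{\{\|A_n-A\|\le n+1\}}\big].
$$
Then $(A_n)$ satisfies $\law(A)$ almost surely if and only if $S_n/n\to A$ almost surely and the deterministic sequence $(D_n)$ satisfies $\law(A)$.

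If each $A_n-A$ has a symmetric law, or more generally if $(D_n)$ satisfies \eqref{e.norms}, then the almost sure convergence $S_n/n\to A$ is by itself necessary and sufficient.
\end{theorem}

No moments are assumed, and \cite[Example 4.4]{Ko} shows that the truncation cannot be omitted. In the stationary case, boundedness of the products already forces their convergence. Not even the convergence of the means has to be assumed.

\begin{theorem}\label{t.ergodic}
Let $T$ be an ergodic measure-preserving map of a probability space $(X,\mu)$. Suppose that $\B$ is separable, let $\Phi:X\to\B$ be measurable, and put $A_n=\Phi(T^nx)$. The following are equivalent.
\begin{itemize}
\item[(a)] There is $A\in\B$ such that $\law(A)$ holds for almost every $x$.
\item[(b)] For every $x$ in a set of positive measure, there is $r>0$ with $\sup_n\max_{|t|=r}\|\Pi_n(t)\|<\infty$.
\item[(c)] There is a set $E$ of positive measure, with first return time $\tau$, such that
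$$
\int_E\nu\,d\mu<\infty,\qquad\text{where}\quad \nu(x)=\max_{1\le m\le\tau(x)}\ \sup_{k\ge1}\|S_m^{(k)}(x)\|^{1/k}.
$$
\end{itemize}
In that case $A=\int_ES_{\tau(x)}(x)\,d\mu(x)$.
\end{theorem}

For $E=X$ we have $\nu=\|\Phi\|$, and (c)$\Rightarrow$(a) is the dynamical corollary of \cite{EH}. A walk on horocycles (Corollary \ref{c.walk}) shows that (a) can hold when $\|\Phi\|$ has arbitrarily heavy tails, and that it can fail when the Birkhoff averages converge.

\section{Proof of Theorem \ref{t.general}}

We start with two observations. First, $\law(A)$ is unaffected when finitely many terms are changed, added or removed, because any fixed number of initial factors tends to $I$ and $(n+c)/n\to1$. Second, $\law(A)$ implies that for every $R>0$
\begin{equation}\label{e.path}
\lim_{n\to\infty}\ \max_{m\le n}\ \max_{|t|\le R}\|P_m(t/n)-\exp(tmA/n)\|=0 .
\end{equation}
For large $m$ this follows from $P_m(t/n)=\Pi_m(tm/n)$, and for bounded $m$ both terms tend to $I$.

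\begin{proof}[Proof of Theorem \ref{t.general}]
Write $v_J=\max_{|t|=R}\|P_J(t/n)-I\|$. By Cauchy's inequalities, the coefficient of $t^k$ in $P_J(t/n)$ has norm at most $v_J/R^k$ for every $k\ge1$.

Assume (i). Then $S_n/n=\Pi_n'(0)\to A$. For every partition we have $\sum v_J\ge R\|S_n\|/n$, so $V(R)\ge R\|A\|$. Now fix $\delta>0$ and an integer $q>1/\delta$, and cut $[0,n)$ at the points $m_l=\lfloor ln/q\rfloor$. This partition is admissible for large $n$. By \eqref{e.path}, each of its block products $P_{m_{l-1}}(t/n)^{-1}P_{m_l}(t/n)$ tends to $\exp(tA/q)$ uniformly on $|t|=R$. Hence
$$
\limsup_{n\to\infty}\sum_Jv_J\le q\big(e^{R\|A\|/q}-1\big).
$$
Letting $q\to\infty$ gives (iii). Clearly (iii) implies (ii).

For the remaining implication we use the following discrete integration by parts. Integration by parts is also the basis of \cite[Lemma 3.4]{Ko}. What we need here is that the norms of the $x_l$ appear only multiplied by the small quantities $\|u_l\|$.

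\begin{lemma}\label{l.parts}
Let $a_l,x_l,r_l\in\B$ for $1\le l\le q$, and put $u_l=\sum_{i\le l}(x_i-a_i)$, with $u_0=0$. Suppose that $\sum\|a_l\|\le\lambda$ and that $\|u_l\|\le1/2$ for all $l$. Then, with products ordered by increasing index,
$$
\Big\|\prod_{l=1}^q(I+x_l+r_l)-\prod_{l=1}^qe^{a_l}\Big\|\le2e^\lambda\big(\|u_q\|+e^\theta-1\big),
$$
where
$$
\theta=\sum_{l=1}^q\Big(e^\lambda\|a_l\|^2+2\|u_{l-1}\|\,\|a_l\|+2\|x_l\|\,\|u_l\|+3\|r_l\|\Big).
$$
\end{lemma}

Assume (ii) and fix $\rho>0$. Choose $\delta>0$ and $R\ge2\rho$ such that $W=V(R)+1$ is finite. For large $n$ there is a partition $J_1<\dots<J_q$ of $[0,n)$ with $|J_l|\le\delta n$ and $\sum v_{J_l}\le W$. For $|t|\le\rho$ put
$$
x_l=\frac tnS_{J_l},\qquad a_l=\frac{t|J_l|}nA,\qquad r_l=P_{J_l}(t/n)-I-x_l .
$$
Cauchy's inequalities give $\|x_l\|\le v_{J_l}$ and $\|r_l\|\le2v_{J_l}\rho^2/R^2$. We may take $\lambda=\rho\|A\|$, and then $\|a_l\|\le\delta\lambda$. Moreover
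$$
\|u_l\|\le\eta_n:=\frac\rho n\max_{m\le n}\|S_m-mA\|,
$$
and $\eta_n\to0$ because $S_n/n\to A$. So the lemma applies for large $n$, with
$$
\theta\le e^\lambda\lambda^2\delta+2\eta_n(\lambda+W)+6W\rho^2/R^2 .
$$
The two products in the lemma are $\Pi_n(t)$ and $\exp(tA)$. Therefore
$$
\limsup_{n\to\infty}\max_{|t|\le\rho}\|\Pi_n(t)-\exp(tA)\|
\le2e^\lambda\Big[\exp\Big(e^\lambda\lambda^2\delta+6\rho^2\,\frac{V(R)+1}{R^2}\Big)-1\Big].
$$
Letting $\delta\to0$, and then $R\to\infty$ along a sequence on which $V(R)/R^2\to0$, we get (i).
\end{proof}

\begin{proof}[Proof of Lemma \ref{l.parts}]
Let $Q_l=\prod_{i\le l}(I+x_i+r_i)$ and $Z_l=Q_l(I-u_l)$, so that $Z_0=I$. Since $x_l-u_l=a_l-u_{l-1}$,
$$
(I+x_l+r_l)(I-u_l)=(I-u_{l-1})(I+a_l)+u_{l-1}a_l-x_lu_l+r_l(I-u_l).
$$
Hence $Z_l=Z_{l-1}(e^{a_l}+f_l)$, where
$$
f_l=I+a_l-e^{a_l}+(I-u_{l-1})^{-1}\big(u_{l-1}a_l-x_lu_l+r_l(I-u_l)\big).
$$
As $\|(I-u_l)^{-1}\|\le2$ for all $l$, we have $\sum\|f_l\|\le\theta$. Put $Y=\prod e^{a_l}$. Expanding the product $Z_q=\prod(e^{a_l}+f_l)$ gives
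$$
\|Z_q-Y\|\le\prod_l\big(e^{\|a_l\|}+\|f_l\|\big)-\prod_le^{\|a_l\|}\le e^\lambda(e^\theta-1).
$$
The identity $Q_q-Y=(Z_q-Y+Yu_q)(I-u_q)^{-1}$ completes the proof.
\end{proof}

\begin{remark}
We have used only that the $k$-th factor is an entire function of $z$ of the form $I+zA_k+O(z^2)$. Theorem \ref{t.general} therefore also holds when $P_J$ is built from the factors $\exp(zA_k)$. So does Theorem \ref{t.ergodic}, with the same proof, if $S_m^{(k)}$ denotes the Taylor coefficients of $P_m$.
\end{remark}

\section{Optimality of Theorem \ref{t.general}}\label{s.opt}

We use the classical fact that small loops generate Lie brackets; see for instance \cite{KJ}. Let
$$
U=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad
L=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad
H=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
$$
A direct computation gives
\begin{equation}\label{e.loop}
\Gamma(u):=(I+uU)(I+uL)(I-uU)(I-uL)=\begin{pmatrix}1+u^2+u^4&-u^3\\u^3&1-u^2\end{pmatrix}.
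\end{equation}

\begin{prop}
Let $c>0$ and let $(\omega_n)$ be a positive nondecreasing sequence tending to infinity. There is a sequence of real $2\times2$ matrices such that $\|A_n\|\le\omega_n$, $S_n/n\to0$ and $V(R)\le cR^2$ for all $R$, while $\Pi_n(t)\to\exp(ct^2H)$ locally uniformly.
\end{prop}

\begin{proof}
Starting from $n_0=0$, define
$$
m_i=\big\lceil8c(n_i+1)/\omega_{n_i}^2\big\rceil,\qquad n_{i+1}=n_i+4m_i,\qquad a_i=\sqrt{8c(n_i+1)m_i}.
$$
Fill $J_i=[n_i,n_{i+1})$ with $m_i$ copies of each of $U,L,-U,-L$ in turn, all multiplied by $a_i/m_i\le\omega_{n_i}$. Both $m_i$ and $a_i$ are $o(n_i)$, and $S_{J_i}=0$, so $S_n/n\to0$. Also $a_i^2\sim c(n_{i+1}^2-n_i^2)$, whence $\sum_{i<j}a_i^2\sim cn_j^2$.

Let $n_j\le n<n_{j+1}$ and $|t|\le R$. Since $U^2=L^2=0$, for $i<j$ we have
$$
P_{J_i}(t/n)=\Gamma(a_it/n)=\exp(t^2a_i^2H/n^2)+O(a_i^3/n^3).
$$
The errors add up to $o(1)$, and the incomplete block $[n_j,n)$ contributes a factor $I+o(1)$. This gives the limit. The same partition gives $V(R)\le cR^2$.
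\end{proof}

For deterministic sequences the limit can in fact be almost arbitrary, in contrast with Theorem \ref{t.ergodic}.

\begin{prop}
A function $F:\C\to\mathcal M_d(\C)$ is the locally uniform limit of $\Pi_n$ for some sequence of $d\times d$ complex matrices if and only if it is entire, its values are invertible, and $F(0)=I$.
\end{prop}

\begin{proof}
Such a limit is entire, with $F(0)=I$ and $S_n/n\to F'(0)$. Thus $\max_{k<n}\|A_k\|=o(n)$, so $\det\Pi_n$ has no zero in a given disc when $n$ is large. By Hurwitz's theorem, $\det F$ has no zero.

Conversely, write $G=F^{-1}F'=\sum_{k\ge1}C_kt^{k-1}$. Choose $\lambda_k\in(0,1/k!)$ outside the spectrum of $C_k$, and put $C_{k,1}=\lambda_kI$ and $C_{k,2}=C_k-\lambda_kI$. These matrices are invertible, so $C_{k,s}=-B_{k,s}^k$ for some matrices $B_{k,s}$. For $b>0$,
$$
\prod_{\omega^k=1}\big(I-z\omega b^{1/k}B_{k,s}\big)=I+bz^kC_{k,s},
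$$
so the right-hand side is produced by a word of $k$ matrices. Let $n_i=i^2$ and $\ell_i=2i+1$. Fill $J_i=[n_i,n_{i+1})$ with these words, for $b=\ell_in_i^{k-1}$, $s=1,2$ and $1\le k\le K_i$, followed by zeros. For fixed $k$ we have $b^{1/k}=o(n_i)$. We can therefore take $K_0=0$ and let $K_i\to\infty$ so slowly that the words fit and $\sum_{m\in J_i}\|A_m\|=o(n_i)$.

Let $n_j\le n<n_{j+1}$ and $z=t/n$ with $|t|\le R$. Since $\sum_{k,s}R^k\|C_{k,s}\|<\infty$, expanding the product gives, for $i<j$,
$$
P_{J_i}(z)=I+\ell_izG(n_iz)+O(\varepsilon_i\ell_i/n),\qquad
\varepsilon_i=\frac{\ell_i}{n_{i+1}}+\sum_{k>K_i}R^k\|C_k\|\longrightarrow0 .
$$
By Taylor's formula, $F(n_iz)^{-1}F(n_{i+1}z)$ has the same expansion. Hence
$$
F(n_iz)P_{J_i}(z)F(n_{i+1}z)^{-1}=I+O(\varepsilon_i\ell_i/n).
$$
Multiplying over $i<j$, we get $P_{n_j}(z)F(n_jz)^{-1}=I+o(1)$. The incomplete block contributes $I+o(1)$, and $n_jz\to t$. All these estimates are uniform for $|t|\le R$.
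\end{proof}

\section{Proof of Theorem \ref{t.indep}}

As in the work on concentration \cite{KMS,HNTW}, we compare the product with its expectation through a martingale. Here no variance bound is available, so the martingale has to be controlled by the law of large numbers itself.

\begin{lemma}\label{l.transform}
Let $(\mathcal F_k)$ be a filtration. For each $k$, let $\xi_k$ be a centred real random variable which is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$, with $|\xi_k|\le C(k+1)$. Put $\zeta_k=\xi_k-\xi'_k$, where $(\xi'_k)$ is an independent copy of $(\xi_k)$, and assume that $\frac1n\sum_{k<n}\zeta_k\to0$ almost surely. Let $\Theta_{j,k}$ be $\mathcal F_k$-measurable random vectors in a fixed ball of a separable Hilbert space. Then
$$
\lim_{j\to\infty}2^{-j}\sum_{k<2^j}\xi_k\Theta_{j,k}=0\quad\text{almost surely.}
$$
\end{lemma}

\begin{proof}[Proof of Theorem \ref{t.indep}]
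Both sides of the equivalence imply that $S_n/n\to A$ almost surely, so we assume this. Then $A_n/n\to0$ almost surely. Replacing $A_n$ by $A$ whenever $\|A_n-A\|>n+1$ thus changes only finitely many terms. So we may suppose that $\|A_n-A\|\le n+1$ and $D_n=\E A_n$. By dominated convergence, $D_n/n\to0$.

Write $A_k-D_k=\sum_s\xi_k^sb_s$ in a basis $(b_s)$ of $\mathcal M_d(\C)$ over $\R$. Each sequence $(\xi_k^s)_k$ satisfies the hypotheses of Lemma \ref{l.transform}, with $\mathcal F_k$ generated by $A_0,\dots,A_{k-1}$.

Fix an integer $R\ge1$. Let $\mathcal H$ be the Hilbert space of power series $f=\sum c_kt^k$ with matrix coefficients such that
$$
|f|^2=\sum_{k\ge0}(k+1)^2R^{2k}\|c_k\|_{HS}^2<\infty,
$$
where $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm. The Cauchy--Schwarz inequality gives $\sum R^k\|c_k\|_{HS}\le2|f|$. Together with $k+l+1\le(k+1)+(l+1)$, Young's convolution inequality and Cauchy's inequalities, this yields
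$$
|fg|\le4|f|\,|g|,\qquad \tfrac12\max_{|t|\le R}\|f(t)\|\le|f|\le C_d\max_{|t|\le2R}\|f(t)\|,
$$
the last bound being for entire $f$.

For $N=2^j$ and $m\le N$, let $f_m(t)=P_m(t/N)$. Let $g_m$ be the same product for $(D_n)$, and let $e_m(t)=\exp(tmA/N)$. By \eqref{e.path}, and because $\Pi_n(t)=f_n(tN/n)$ for $N/2<n\le N$, the sequence $(A_n)$ satisfies $\law(A)$ if and only if $\max_{m\le N}|f_m-e_m|\to0$ as $j\to\infty$, for every $R$. The same holds for $(D_n)$ and $g_m$.

The $e_m$ and their inverses are bounded in $\mathcal H$, uniformly in $m$ and $j$. By the Neumann series, there are $\varepsilon_0,K>0$ such that every $g$ within $2\varepsilon_0$ of some $e_m$ is invertible in $\mathcal H$, with $|g|,|g^{-1}|\le K$. Fix $\varepsilon\in(0,\varepsilon_0]$. Let $m_j$ be the least $m\le N$ such that $|g_m-e_m|>\varepsilon$, or $N$ if there is none. This integer is deterministic. Since $\max_{k<N}\|D_k\|=o(N)$, for large $j$ we have $|g_m-e_m|\le2\varepsilon_0$ for all $m\le m_j$. We claim that
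\begin{equation}\label{e.close}
\lim_{j\to\infty}\max_{m\le m_j}|f_m-g_m|=0\quad\text{almost surely.}
\end{equation}

For large $j$ and $m\le m_j$ put $M_m=f_mg_m^{-1}$. From $g_k^{-1}=(I+tD_k/N)g_{k+1}^{-1}$ we get
$$
M_{k+1}-M_k=\frac tNf_k(A_k-D_k)g_{k+1}^{-1}\qquad(k<m_j).
$$
Given $\delta>0$, let $\sigma$ be the least $m\le m_j$ such that $|M_m-I|>\delta$, or $m_j$ if there is none. Put $\Theta_{j,k}^s=tf_kb_sg_{k+1}^{-1}$ for $k<\sigma$, and $\Theta_{j,k}^s=0$ otherwise. These vectors are $\mathcal F_k$-measurable. They are bounded uniformly in $j$ and $k$, because $f_k=M_kg_k$. By Lemma \ref{l.transform},
$$
M_\sigma-I=\sum_s2^{-j}\sum_{k<2^j}\xi_k^s\Theta_{j,k}^s\longrightarrow0\quad\text{almost surely.}
$$
So, almost surely, the threshold $\delta$ is not exceeded when $j$ is large. Since $\delta$ is arbitrary and $f_m-g_m=(M_m-I)g_m$, this proves \eqref{e.close}.

If $(D_n)$ satisfies $\law(A)$, then $m_j=N$ for large $j$, and \eqref{e.close} shows that $(A_n)$ satisfies $\law(A)$ almost surely. Conversely, if $(A_n)$ does so, then \eqref{e.close} gives $|g_{m_j}-e_{m_j}|\to0$. By the definition of $m_j$, it follows that $\max_{m\le N}|g_m-e_m|\le\varepsilon$ for large $j$. As $\varepsilon$ and $R$ are arbitrary, $(D_n)$ satisfies $\law(A)$.

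For the last assertion, choose $n_j\in(2^{j-1},2^j]$ at which $\|\frac1n\sum_{k<n}D_k-A\|$ is largest. Lemma \ref{l.transform} with $\Theta_{j,k}=\mathbf 1_{\{k<n_j\}}$ gives $\frac1{n_j}\sum_{k<n_j}(A_k-D_k)\to0$ almost surely. Hence the means of $(D_n)$ tend to $A$. If $(D_n)$ satisfies \eqref{e.norms}, it therefore satisfies $\law(A)$. In the symmetric case, $D_n=A$ for all $n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l.transform}]
We combine a comparison argument of Eaton and Pinelis (see \cite{Pi}) with the stopping argument of Hoffmann-J{\o}rgensen \cite{HJ}. We may assume that $\|\Theta_{j,k}\|\le1$.

Let $\mathcal C$ be the class of even $C^2$ functions $\psi$ on $\R$ such that $\psi''$ is nonnegative and convex. For $\psi\in\mathcal C$, the function $s\mapsto\psi(\sqrt s)$ is convex, since its derivative $\frac12\int_0^1\psi''(v\sqrt s)\,dv$ is nondecreasing. Let $x,y$ be vectors with $\|y\|\le1$, and let $b\in\R$. Expanding $\|x\pm by\|^2$ and using $|\mathrm{Re}\langle x,y\rangle|\le\|x\|\,\|y\|$, and then the convexity of $\psi$, we obtain
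$$
\sum_\pm\psi(\|x\pm by\|)\le\sum_\pm\psi(\|x\|\pm b\|y\|)\le\sum_\pm\psi(\|x\|\pm b).
$$
By Jensen's inequality and the symmetry of $\zeta_k$, it follows that
$$
\E\psi(\|x+\xi_ky\|)\le\E\psi(\|x+\zeta_ky\|)\le\E\psi(\|x\|+\zeta_k).
$$
The function $u\mapsto\E\psi(u+\zeta_k)$ is again in $\mathcal C$. Conditioning on $\mathcal F_{n-1}$ and arguing by induction on $n$, we get
\begin{equation}\label{e.compare}
\E\psi\Big(\Big\|\sum_{k<n}\xi_k\Theta_{j,k}\Big\|\Big)\le\E\psi\Big(\sum_{k<n}\zeta_k\Big)\qquad\text{for all }\psi\in\mathcal C.
\end{equation}

Fix $\delta>0$ and let $\varphi(u)=\max(|u|-\delta,0)^3$, which belongs to $\mathcal C$. Put $Y_j=2^{-j}\sum_{k<2^j}\zeta_k$. It suffices to show that $\sum_j\E\varphi(Y_j)<\infty$. Indeed, \eqref{e.compare} then shows that $\limsup_j\|2^{-j}\sum_{k<2^j}\xi_k\Theta_{j,k}\|\le\delta$ almost surely.

Let $Z_i=2^{-i}\sum_{2^i\le k<2^{i+1}}\zeta_k$. Then $Y_j=2^{-j}\zeta_0+\sum_{i<j}2^{i-j}Z_i$ is a convex combination, so
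$$
\sum_{j\ge0}\E\varphi(Y_j)\le2\E\varphi(\zeta_0)+\sum_{i\ge0}\E\varphi(Z_i).
$$
The $Z_i$ are independent and tend to $0$ almost surely. By the Borel--Cantelli lemma, $\sum\mathbb P(|Z_i|>\delta)<\infty$. Let $\pi_i$ be the probability that some partial sum of $Z_i$ exceeds $\delta$ in modulus. L\'evy's inequality for symmetric summands gives $\pi_i\le2\mathbb P(|Z_i|>\delta)$, so $\sum\pi_i<\infty$.

The first such partial sum has modulus at most $\delta+4C$. For each possible value of its index, the sum of the remaining terms is independent of the earlier ones, and its $L^3$ norm is at most $\|Z_i\|_3$ by Jensen's inequality. Hence
$$
\E\varphi(Z_i)\le\pi_i\big(4C+\|Z_i\|_3\big)^3 .
$$
In particular $\|Z_i\|_3\le\delta+\pi_i^{1/3}(4C+\|Z_i\|_3)$. Each $\|Z_i\|_3$ is finite and $\pi_i\to0$, so these norms are bounded. Thus $\sum\E\varphi(Z_i)<\infty$.
\end{proof}

\section{Applications to dynamics}

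We use the following standard facts; see \cite{Kr}. If $T$ is ergodic and $\mu(E)>0$, then almost every orbit meets $E$, the first return map to $E$ preserves $\mu|_E$ and is ergodic, and $\int_E\tau\,d\mu=1$ (Kac's formula). Birkhoff's theorem holds, with almost sure convergence in norm, for Bochner integrable functions with values in a separable Banach space (Mourier's theorem).

\begin{proof}[Proof of Theorem \ref{t.ergodic}]
Clearly (a) implies (b). Assume (b). By the maximum principle, there is an integer $K\ge1$ such that
$$
E=\{x:\ \|\Pi_m(t)\|\le K\text{ for all }m\ge1\text{ and }|t|\le1/K\}
$$
has positive measure. On $E$, Cauchy's inequalities give $\|S_m^{(k)}\|\le K(Km)^k$. Hence $\nu\le K^2\tau$, and (c) follows from Kac's formula.

Assume (c). Since $\|S_\tau\|\le\nu$, the element $A=\int_ES_\tau\,d\mu$ is well defined. For $x\in E$, let $0=n_0<n_1<\dots$ be the times at which the orbit visits $E$, and put $\nu_i=\nu(T^{n_i}x)$. The ergodic theorem for the first return map gives, for almost every $x\in E$,
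$$
\frac{n_j}j\to\frac1{\mu(E)},\qquad\frac{S_{n_j}}{n_j}\to A,\qquad\frac1{n_j}\sum_{i<j}\nu_i\to\int_E\nu\,d\mu .
$$
In particular $n_{j+1}-n_j=o(j)$ and $\nu_j=o(j)$. For $n_j<n\le n_{j+1}$ we have $\|S_n-S_{n_j}\|\le\nu_j$, so $S_n/n\to A$.

Now fix $R$ and cut $[0,n)$ into the intervals $J_i=[n_i,\min(n_{i+1},n))$ for $0\le i\le j$. Their maximal length is $o(n)$. For large $n$ we have $R\nu_i/n\le1/2$ for all $i\le j$, and then
$$
\max_{|t|=R}\|P_{J_i}(t/n)-I\|\le\sum_{k\ge1}(R\nu_i/n)^k\le2R\nu_i/n .
$$
Thus $V(R)\le2R\int_E\nu\,d\mu$. By Theorem \ref{t.general}, $\law(A)$ holds on a subset of $E$ of full measure. Almost every orbit enters this subset, and finitely many initial terms do not matter. This proves (a).
\end{proof}

The theorem also removes the integrability assumption from the ergodic theorem for iterated sums.

\begin{cor}
In the setting of Theorem \ref{t.ergodic}, fix $m\ge1$. Suppose that, on a set of positive measure, $\sup_nn^{-k}\|S_n^{(k)}\|<\infty$ for $1\le k\le m$. Then there is $A\in\B$ such that $n^{-k}S_n^{(k)}\to A^k/k!$ almost everywhere for $1\le k\le m$.
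\end{cor}

\begin{proof}
Consider the function $w\Phi$ with values in the algebra $\B[w]/(w^{m+1})$, normed by the sum of the norms of the coefficients. Its products are $I+\sum_{k=1}^m(tw/n)^kS_n^{(k)}$, so it satisfies (b), and hence (a). Its means lie in the closed subspace $w\B$, so their limit has the form $wA$. Now compare coefficients with those of $\exp(twA)$.
\end{proof}

Taking for $\B$ a truncated tensor algebra, we obtain, for ergodic systems, a necessary and sufficient form of \cite[Corollary 2.2]{Ki}. We claim no novelty for the case $m=1$ and $\Phi$ real. It belongs to the study of Birkhoff sums without integrability by Tanny, Kesten and Wo\'s; see \cite{Ta,De}.

We end with a walk generated, like the one in \cite{EH}, by the two horocyclic directions $U$ and $L$. It separates three different thresholds.

\begin{cor}\label{c.walk}
Let $(a_i,h_i)_{i\in\N}$ be independent copies of a pair $(a,h)$, where $a>0$ and $h$ is a positive integer with $\E h<\infty$. Form $(A_n)$ by writing, for $i=0,1,\dots$ in turn, $h_i$ copies of the word $(a_iU,a_iL,-a_iU,-a_iL)$. Then, almost surely:
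\begin{itemize}
\item[(1)] condition \eqref{e.norms} holds if and only if $\E[ah]<\infty$;
\item[(2)] $\law(0)$ holds if $\E[a\sqrt h]<\infty$, and otherwise $(\Pi_n)$ is unbounded on every circle centred at $0$;
\item[(3)] $S_n/n$ converges if and only if $\E a<\infty$.
\end{itemize}
\end{cor}

\begin{proof}
The $j$-th group of words starts at time $n_j\sim4j\,\E h$. Statement (1) follows from the law of large numbers for $a_ih_i$. Recall that for independent copies $y_i$ of a variable $y\ge0$, the Borel--Cantelli lemma gives $y_i/i\to0$ if $\E y<\infty$, and $\limsup y_i/i=\infty$ otherwise. This proves (3), because $S_{n_j}=0$ and the maximum of $\|S_n\|$ on $[n_j,n_{j+1}]$ is $a_j$.

By \eqref{e.loop}, $S_{n_j}^{(2)}=\sum_{i<j}h_ia_i^2H$. If $\E[a\sqrt h]=\infty$, then $S_n^{(2)}/n^2$ is therefore unbounded. By Cauchy's inequalities, so is $(\Pi_n)$ on every circle centred at $0$.

For the converse, observe that our sequence is generated by the tower of height $4h_0$ over the Bernoulli shift, started from its base $E$. This tower is ergodic and has finite measure, which we normalize. For $|u|\le1$ we have $\|\Gamma(u)\|\le1+3|u|^2$. So for $m\le4h_0$ and $|z|\le1/(a_0\sqrt{h_0})$,
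$$
\|P_m(z)\|\le2^3(1+3/h_0)^{h_0}\le8e^3 .
$$
Cauchy's inequalities give $\nu\le8e^3a_0\sqrt{h_0}$. If $\E[a\sqrt h]<\infty$, then (c) of Theorem \ref{t.ergodic} holds, and $A=0$ because $S_\tau=0$.
\end{proof}

\begin{remark}
Take $a=\sqrt h$, so that $\law(0)$ holds. Under the invariant probability of the tower, $\|\Phi\|^2$ equals $m$ with probability $m\,\mathbb P(h=m)/\E h$. Every law on the positive integers arises in this way, so no tail condition on $\|\Phi\|$ is necessary in Theorem \ref{t.ergodic}. If instead $a=h$ and $\E h<\infty=\E h^{3/2}$, then the Birkhoff averages tend to $0$ while the products are unbounded on every circle centred at $0$.
\end{remark}

\end{document}
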